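# Linear Random Weighting for High-Dimensional Posterior Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Random weighting approximates a one-dimensional posterior by passing a Dirichlet-weighted sum of scores through a cubic transformation. We ask whether the weights can do the work of the transformation, and for how many parameters. For a class of regression posteriors, including the logistic and Poisson ones, we construct gamma weights for which the weighted sum needs no nonlinear correction. With $n$ observations and $d$ parameters, the Hellinger error is $O(d^{3/2}/n)$ for balanced designs, and $O(d/n+d^2/n^{3/2})$ in logistic regression with normal covariates. The first rate is optimal: on an explicit design, no independent weights succeed unless $d=o(n^{2/3})$.

**Keywords** posterior distribution; random weighting method; gamma weights; growing dimension.

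**Mathematics Subject Classification (2020)** Primary 62E17; Secondary 62F15, 62J12.

## 1 Introduction

Few posterior distributions can be sampled directly, so approximations that yield independent draws are valuable. One source of them is asymptotic expansion, see Johnson (1970) and Ghosh et al. (1982). Another is random weighting, see Zheng (1987) and Newton and Raftery (1994). Pompe (2021) gives the second-order theory of the randomly weighted likelihood in fixed dimension.

Zhou (2012) combined the two ideas for a scalar parameter. Let $\alpha_1,\dots,\alpha_n$ be the scores at the maximum likelihood estimator, and let $H_n$ be their centered average under Dirichlet $D(4,\dots,4)$ weights. A cubic transformation of the standardized $H_n$ reproduces the standardized posterior c.d.f. up to $o(n^{-1/2})$. The cubic has to remove the skewness of $H_n$ and insert that of the posterior. This suggests a question. *Can the weights supply the right skewness themselves, and up to what dimension can a linear function of independent weights imitate a posterior?*

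In growing dimension, the following total variation bounds are known, up to model-dependent and logarithmic factors. The Laplace approximation has error $d/\sqrt n$, which is sharp, and a signed skewness correction has error $d^2/n$ (Katsevich, 2023). Skew-symmetric approximations have error $d^3/n$ (Durante et al., 2024; Pozza et al., 2027). Katsevich and Katsevich (2026) obtain $d^{L+1}/n^L$ for every $L$ by composing polynomial maps built from $2L+1$ derivatives. Thus these bounds require $d=o(n^{1/2})$ when three derivatives are used, and seven derivatives are used to reach $d=o(n^{3/4})$.

In this paper we answer the question for regression models. An affine function of independent gamma weights, built from three derivatives, approximates the posterior for all balanced designs when $d=o(n^{2/3})$. For logistic regression with normal covariates it does so when $d=o(n^{3/4})$. No other independent weights improve the first range. For a normal linear model the construction reduces to the exact sampler of Papandreou and Yuille (2010). Matching third moments by the choice of weights is familiar from the frequentist bootstrap (Zheng, 1987; Mammen, 1993). The difficulty here is that the two distributions being compared may both be nearly singular to every normal law, so an Edgeworth expansion of their densities is of no use. We expand the gradients of their log densities instead.

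Section 2 contains the conditions and the theorems, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Conditions and the Main Results

Let the posterior density on $\mathbb R^d$ be $\pi\propto e^{-V}$, where
$$V(\theta)=\sum_{j=1}^n\ell_j(x_j^T\theta)+\tfrac12\theta^TB\theta-b^T\theta .$$
Here $x_j\neq0$ is a covariate vector and $\ell_j$ is the negative log likelihood of the $j$th response. The positive semidefinite matrix $B$ and the vector $b$ describe a normal or flat prior. The data are fixed unless stated otherwise. We need two conditions.

A1. Each $\ell_j$ is four times continuously differentiable, with $\ell_j''>0$, $|\ell_j'''|\le\ell_j''$ and $|\ell_j''''|\le \ell_j''$.

A2. $\int e^{-V}<\infty$.

Condition A1 is a form of the self-concordance of Bach (2010). It holds for logistic, Poisson and normal regression.

For centering and scaling we use the normal variational approximation (Opper and Archambeau, 2009; Challis and Barber, 2013), that is, the solution $(\mu,\Sigma)$ of
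$$E\nabla V(\vartheta)=0,\qquad E\nabla^2V(\vartheta)=\Sigma^{-1},\qquad \vartheta\sim N(\mu,\Sigma).\tag{2.1}$$
The solution exists and is unique. Indeed, with $Z$ standard normal and $\Sigma=L^2$, these are the stationarity equations of $EV(\mu+LZ)-\log\det L$, which is strictly convex and coercive over $\mu$ and positive definite $L$. Put
$$v_j=E\ell_j''(x_j^T\vartheta),\qquad c_j=E\ell_j'''(x_j^T\vartheta),\qquad s_j=-\frac{c_j}{2v_j},\qquad m_j=\frac{4v_j^3}{c_j^2}.$$
Let $G_j$ be independent gamma variables with shape $m_j$ and rate 1, and set $\xi_j=s_j(G_j-m_j)$. If $c_j=0$, take $\xi_j\sim N(0,v_j)$ instead. Then $\xi_j$ has mean 0, variance $v_j$ and third cumulant $-c_j$. With an independent $\xi_0\sim N(0,B)$, our statistic is
$$\theta^\star=\mu+\Sigma\Big(\xi_0+\sum_{j=1}^n\xi_jx_j\Big),\tag{2.2}$$
and its distribution is denoted by $\pi^\star$.

In Poisson regression $c_j=v_j$ is the fitted mean. The normalized weights $G_j/\sum_lG_l$ then follow $D(4v_1,\dots,4v_n)$, which is Zheng's distribution when all fitted means equal one.

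We use the Hellinger distance, $\mathsf H^2(p,q)=1-\int\sqrt{pq}$. Total variation lies between $\mathsf H^2$ and $\sqrt2\,\mathsf H$. Define
$$K_{ij}=x_i^T\Sigma x_j,\qquad \tau=\max_{j\le n}K_{jj},\qquad \Omega=\sum_{i,j\le n}v_iv_jK_{ij}^4 .$$

**Theorem 2.1** *There is an absolute constant $C$ such that, under A1 and A2,*
$$\mathsf H^2(\pi,\pi^\star)\le C(\Omega+d\tau^3).\tag{2.3}$$
*In particular, $\mathsf H(\pi,\pi^\star)\le C\sqrt d\,\tau$.*

Call a design balanced if $\tau=O(d/n)$. The error is then $O(d^{3/2}/n)$. The bound (2.3) is smaller when the off-diagonal entries of the hat matrix $K$ are small, as in the next result.

**Theorem 2.2** *Let $x_j$ be i.i.d. $N(0,I_d)$, let the responses follow the logistic model with true parameter $|\theta_0|\le R$, and take the flat prior. Set $\mathsf H=1$ when the posterior is improper. Then, with expectation over the data,*
$$E\,\mathsf H^2(\pi,\pi^\star)\le C_R\Big(\frac{d^2}{n^2}+\frac{d^4}{n^3}\Big).$$

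For the lower bound, consider Poisson regression with the flat prior and $d$ even. Divide the coordinates into $d/2$ pairs. For each pair, with unit vectors $e_1,e_2$, take $m$ observations at each of the covariates $e_1$, $e_2$ and $e_1+e_2$. Suppose that the responses average to one at each covariate. Thus $n=3md/2$.

**Theorem 2.3** *There are absolute constants $c,C,m_0>0$ such that the following hold for this design whenever $m\ge m_0$.*

*(a) $\mathsf H^2(\pi,\pi^\star)\le Cd^3/n^2$.*

*(b) If $q$ is the law of $\mu'+\Sigma\sum_j\zeta_jx_j$, for any vector $\mu'$ and any independent random variables $\zeta_j$, then*
$$\mathsf H^2(\pi,q)\ge1-\exp(-cd^3/n^2).$$

*(c) Every normal law $q$ satisfies $\mathsf H^2(\pi,q)\ge1-\exp(-cd^2/n)$.*

In (b) the laws of the weights may depend on the data, and no moments are assumed. Each score is a multiple of $x_j$, so every independent weighting of the scores is included. For $n^{1/2}\ll d\ll n^{2/3}$, the gamma weights therefore succeed while every normal law is at total variation distance tending to one. For $d\gg n^{2/3}$, all independent weights fail.

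## 3 Concluding remarks

Once (2.1) is solved, a draw from $\pi^\star$ needs $n$ gamma variables, the prior's normal noise and a fixed linear map. The limit of the method has a simple source. The cumulant generating function of a weighted sum has one term for each observation. That of the posterior has the same form through the cubic terms, but its quartic term couples pairs of observations.

Our results concern regression with a normal or flat prior, whereas Zhou (2012) treats general one-parameter families and priors. Theorem 2.3(b) keeps the matrix $\Sigma$ fixed and does not cover dependent weights. We have not determined whether the exponent $3/4$ is optimal for normal covariates.

## Appendix: Proofs of Theorems

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. Constants are absolute, except in the proof of Theorem 2.2.

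Put $\Lambda^2=\Omega+d\tau^3$. In proving (2.3) we may assume that $\Lambda$ is below a small constant. Then $\tau$ is small and $d\le\tau^{-3}$. Note that $|s_j|\le1/2$.

Let $a_j=\Sigma^{1/2}x_j$ for $j\le n$. To represent $\xi_0$, add $d$ more indices, for which the $a_j$ are the columns of $\Sigma^{1/2}B^{1/2}$, with $v_j=1$, $s_j=0$ and $\xi_j\sim N(0,1)$. Then
$$X:=\Sigma^{-1/2}(\theta^\star-\mu)=\sum_ja_j\xi_j,\qquad \sum_jv_ja_ja_j^T=I .$$
Write $K_{ij}=a_i\cdot a_j$ and $h_j=K_{jj}$ for all indices, so that $\sum_iv_iK_{ij}^2=h_j$ and $\sum_jv_jh_j=d$. For real numbers $\epsilon_1,\dots,\epsilon_n$,
$$\Big|\sum\epsilon_ja_j\Big|^2\le\sum\frac{\epsilon_j^2}{v_j},\qquad\Big|\sum\epsilon_ja_j^{\otimes r}\Big|^2\le\sum\frac{\epsilon_j^2h_j}{v_j}\quad(r\ge2).\tag{3.1}$$
The first bound is Cauchy–Schwarz. The second follows from $|K_{ij}|^r\le K_{ij}^2$ and $2|\epsilon_i\epsilon_j|\le\epsilon_j^2v_i/v_j+\epsilon_i^2v_j/v_i$.

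Let $t_j=v_j+s_j\xi_j$, which equals $s_j^2G_j$ for a gamma weight, and let $M=\sum_jt_ja_ja_j^T$. Gamma and normal variables satisfy
$$E[\xi_jf(\xi_j)]=E[t_jf'(\xi_j)],\qquad \operatorname{Var}f(\xi_j)\le E[t_jf'(\xi_j)^2].\tag{3.2}$$
The inequality is the spectral gap of the Laguerre and Hermite operators (Bakry et al., 2014, Section 2.7).

Finally, define $Y$ and $M_Y$ like $X$ and $M$, with each $v_j$ replaced by $v_j/6$ and $s_j$ unchanged. By infinite divisibility, we may write $X=Y_1+\dots+Y_6$ with independent copies $Y_l$ of $Y$.

**Lemma 3.1** *For $j\le n$ and $u\ge2$,*
$$Ee^{|a_j\cdot X|/\sqrt\tau}\le2e,\qquad P(\|M\|\ge u)\le de^{-u/(7\tau)},\qquad E\|M_Y^{-1}\|^2\le C .$$

*Proof.* We have $-\log(1-y)-y\le y^2$ for $|y|\le1/2$. Hence $\log Ee^{r a_j\cdot X}\le r^2h_j$ for $r=\pm\tau^{-1/2}$, which gives the first claim.

For independent random symmetric matrices, Lemma 3.4 of Tropp (2012) states that $E\operatorname{tr}\exp\sum A_j\le\operatorname{tr}\exp\sum\log Ee^{A_j}$. For $r<1/\tau$,
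$$\log Ee^{rt_ja_ja_j^T}=-m_j\log(1-rs_j^2h_j)\frac{a_ja_j^T}{h_j}\preceq-\frac{\log(1-r\tau)}{\tau}v_ja_ja_j^T,$$
because $-\log(1-ry)/y$ is nondecreasing in $y$. The final bound also holds when $s_j=0$. Therefore
$$E\operatorname{tr}e^{rM}\le d(1-r\tau)^{-1/\tau},\qquad E\operatorname{tr}e^{rM_Y}\le d(1-r\tau)^{-1/(6\tau)}.$$
Markov's inequality with $r=1/(2\tau)$ gives the second claim. For $\epsilon\le1/(12e)$, choose $r<0$ with $1-r\tau=1/(6\epsilon)$. Since $d^{6\tau}\le2$,
$$P(\lambda_{\min}(M_Y)\le\epsilon)\le d(6e\epsilon)^{1/(6\tau)}\le(12e\epsilon)^3,$$
and the third claim follows. ∎

The next lemma bounds the Fisher information of $Y$, although the individual weights may have infinite Fisher information. The integration by parts is of Malliavin type; compare Nourdin et al. (2014).

**Lemma 3.2** *If $f$ is smooth and bounded with bounded gradient, then $|E\nabla f(Y)|^2\le CEf(Y)^2$.*

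*Proof.* In this proof $\xi_j,t_j,M$ refer to $Y$, and $\partial_j=\partial/\partial\xi_j$. For a field $u=(u_j)$, put $\delta(u)=\sum_j(\xi_ju_j-t_j\partial_ju_j)$. By (3.2),
$$E[g\,\delta(u)]=E\sum_jt_ju_j\partial_jg.\tag{3.3}$$
Also $\partial_i\delta(u)=u_i-s_i\partial_iu_i+\delta(\partial_iu)$. Apply (3.3) first with $g=\delta(u)$, and then to $E[t_iu_i\delta(\partial_iu)]$. The terms containing $s_i$ cancel, leaving
$$E\delta(u)^2=E\sum_it_iu_i^2+E\sum_{i,j}t_it_j\,\partial_iu_j\,\partial_ju_i.\tag{3.4}$$

Fix a unit vector $e$. Let $A=(M+\epsilon I)^{-1}$ and $u_j=a_j^TAe$, so that $\partial_iu_j=-s_i(a_j^TAa_i)u_i$. The first sum in (3.4) is at most $\|M^{-1}\|$. The second is at most
$$\sum_it_is_i^2u_i^2\sum_jt_j(a_i^TAa_j)^2\le\tau\|M^{-1}\|^2 .$$
Thus $E\delta(u)^2\le C$ by Lemma 3.1. Now (3.3) with $g=f(Y)$ gives $|E[\nabla f(Y)^TMAe]|^2\le CEf(Y)^2$. Let $\epsilon\to0$ and maximize over $e$. ∎

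Let $F$ be a smooth, compactly supported vector field, and put $\bar F(y)=EF(y+Y_3+\dots+Y_6)$. Applying Lemma 3.2 componentwise, once for each derivative, gives
$$|\nabla^r\bar F(y)|^2\le CE|F(y+Y_3+\dots+Y_6)|^2\qquad(r\le4).$$
Consequently, if a random tensor $T$ depends only on the weights in $Y_1$ and $Y_2$, then
$$|E\langle T,\nabla^rF(X)\rangle|^2\le C\,E|T|^2\,E|F(X)|^2\qquad(r\le4).\tag{3.5}$$

Set $k_j=s_jv_j=-c_j/2$ and
$$Q(y)=\sum_{j\le n}k_j\{(a_j\cdot y)^2-h_j\}a_j .$$
The next two lemmas show that the gradients of both log densities are close to $-y+Q(y)$.

**Lemma 3.3** *The density $q$ of $X$ has a weak gradient of the form $q\rho$, and $E|\rho(X)+X-Q(X)|^2\le C\Lambda^2$.*

*Proof.* Define
$$\mathcal A(F)=E[\operatorname{div}F(X)-(X-Q(X))\cdot F(X)].$$
By the Riesz representation theorem, it suffices to prove $\mathcal A(F)^2\le C\Lambda^2E|F(X)|^2$ for smooth, compactly supported $F$.

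First consider exponentials. For purely imaginary $z$, put $\psi(z)=\log Ee^{z\cdot X}$, $z_j=a_j\cdot z$ and $\gamma_j=(1-s_jz_j)^{-1}$. Since $\gamma_j=1+s_jz_j\gamma_j$,
$$D:=\nabla\psi-z=\sum k_j\gamma_jz_j^2a_j,\qquad\nabla^2\psi-I=\sum k_j(\gamma_j+\gamma_j^2)z_ja_ja_j^T .$$
Let $W_0=\sum k_j(a_j\otimes a_j)a_j^T$, a $d^2\times d$ matrix. For $F(y)=ue^{z\cdot y}$, the formula $E[XX^Te^{z\cdot X}]=e^\psi(\nabla\psi\nabla\psi^T+\nabla^2\psi)$ gives
$$\begin{aligned}e^{-\psi}\mathcal A(F)={}&-\sum k_js_j\gamma_jz_j^3(a_j\cdot u)+2(z\otimes u)^TW_0D\\&+(D\otimes D)^TW_0u+u^TW_0^T\operatorname{vec}(\nabla^2\psi-I).\end{aligned}\tag{3.6}$$

We now represent the factors $\gamma_j$ by random multipliers. Only indices with $s_j\ne0$ matter. Let $G_j^{(1)},G_j^{(2)}$ be the gamma variables in $Y_1,Y_2$, of shape $\nu_j=m_j/6$, and put
$$g_j=\frac{G_j^{(1)}}{\nu_j},\qquad\tilde g_j=\frac{G_j^{(2)}}{\nu_j},\qquad g_j'=\frac{(G_j^{(1)})^2}{\nu_j(\nu_j+1)}.$$
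Inserting $g_j$, $g_i\tilde g_j$ or $g_j'$ into $Ee^{z\cdot X}$ multiplies it by $\gamma_j$, $\gamma_i\gamma_j$ or $\gamma_j^2$, respectively, also when $i=j$. Each of $g_j,\tilde g_j,g_j'$ has mean 1 and variance at most $6/\nu_j$. Thus $k_j^2$ times any of these variances is at most $Cv_j$.

Define $W,\tilde W,W'$ by replacing $k_j$ in $W_0$ with $k_jg_j$, $k_j\tilde g_j$ and $k_j(g_j+g_j')$, respectively. Set
$$T_1=\sum k_js_jg_ja_j^{\otimes4},\qquad T_2=W_0W^T,\qquad T_3=(W\otimes\tilde W)W_0,\qquad T_4=W_0^TW'.$$
With the tensor indices ordered as in (3.6), that identity becomes
$$\mathcal A(F)=E\big[\langle2T_2-T_1,\nabla^3F(X)\rangle+\langle T_3,\nabla^4F(X)\rangle+\langle T_4,\nabla F(X)\rangle\big].$$
By Fourier inversion, it holds for every smooth, compactly supported $F$. In view of (3.5), it remains to prove $E|T_l|^2\le C\Lambda^2$ for each $l$.

Let $S=W_0^TW_0=\sum_{i,j}k_ik_jK_{ij}^2a_ia_j^T$. By (3.1), $\|S\|\le\tau$, so $\operatorname{tr}S\le d\tau$. The matrix with rows $\sqrt{v_j}a_j^T$ is a contraction, so
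$$|S|^2\le\sum_{i,j}s_i^2s_j^2v_iv_jK_{ij}^4\le\Omega .$$
Independence gives
$$\Gamma:=EW^TW=S+\sum k_j^2\operatorname{Var}(g_j)h_j^2a_ja_j^T\preceq S+C\tau^2I .$$
It follows that
$$\begin{aligned}
E|T_1|^2&\le\Omega+C\textstyle\sum_{j\le n}v_jh_j^4\le C\Lambda^2,\\
E|T_2|^2&=\operatorname{tr}(S\Gamma)\le\Omega+Cd\tau^3,\\
E|T_3|^2&=\operatorname{tr}\{W_0^T(\Gamma\otimes\Gamma)W_0\}\le\|\Gamma\|\operatorname{tr}(S\Gamma)\le C\Lambda^2,\\
E|T_4|^2&\le4|S|^2+C\|S\|\textstyle\sum_{j\le n}v_jh_j^3\le C\Lambda^2.
\end{aligned}$$
This proves the lemma. ∎

Let $U(y)=V(\mu+\Sigma^{1/2}y)$, so that the standardized posterior is $p\propto e^{-U}$. The following proof uses the vanishing of low-order Hermite coefficients at the variational solution, as in Katsevich and Rigollet (2024). It also iterates a Poincaré inequality, as in Houdré and Kagan (1995).

**Lemma 3.4** $E|\nabla U(X)-X+Q(X)|^2\le C\Lambda^2$.

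*Proof.* Write $\mu_j=x_j^T\mu$. By (2.1),
$$\Psi(y):=\nabla U(y)-y+Q(y)=\sum_{j\le n}a_jf_j(a_j\cdot y),$$
where
$$f_j(t)=\ell_j'(\mu_j+t)-E\ell_j'(x_j^T\vartheta)-v_jt+k_j(t^2-h_j).$$
The functions $f_j,f_j',f_j''$ have mean zero under $N(0,h_j)$. Since $|(\log\ell_j'')'|\le1$, condition A1 also gives
$$C^{-1}e^{-|t|}\le\frac{\ell_j''(\mu_j+t)}{v_j}\le Ce^{|t|},\qquad|f_j^{(r)}(t)|\le Cv_je^{|t|}\quad(r=1,2,3).\tag{3.7}$$

We first bound the means of $\Psi,\nabla\Psi,\nabla^2\Psi$ under $q$. Let $\eta=a_j\cdot X$ and $\kappa=a_j^TMa_j$. Then $E[\eta f(\eta)]=E[\kappa f'(\eta)]$ by (3.2). Moreover,
$$E\kappa=h_j,\qquad \operatorname{Var}\kappa\le\sigma_j^2:=\sum_{i\le n}v_iK_{ij}^4,\qquad\sum_{j\le n}v_j\sigma_j^2=\Omega .$$
Put $\eta_u=\sqrt u\,\eta+\sqrt{(1-u)h_j}\,Z_0$, where $Z_0$ is an independent standard normal variable. Then
$$\frac d{du}Ef(\eta_u)=\frac12E[(\kappa-h_j)f''(\eta_u)]=\frac{E[(\kappa-h_j)Z_0f'(\eta_u)]}{2\sqrt{(1-u)h_j}}.$$
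By mollification, the last expression remains valid for $f=f_j''$. Use the middle expression for $f_j$ and $f_j'$, and the last for $f_j''$. Integrating over $u\in[0,1]$, with (3.7) and Lemma 3.1, we obtain
$$|Ef_j(\eta)|+|Ef_j'(\eta)|\le Cv_j\sigma_j,\qquad|Ef_j''(\eta)|\le Cv_j\sigma_j/\sqrt{h_j}.$$
Hence (3.1) gives
$$|E\nabla^r\Psi(X)|^2\le C\Omega\qquad(r=0,1,2).\tag{3.8}$$
For the third derivative,
$$E|\nabla^3\Psi(X)|^2=\sum_{i,j\le n}K_{ij}^4E[f_i'''(a_i\cdot X)f_j'''(a_j\cdot X)]\le C\Omega.\tag{3.9}$$

Tensorizing (3.2) yields $\operatorname{Var}f(X)\le E[\|M\|\,|\nabla f(X)|^2]$. For $r=1,2,3$, the $L^4$ norm of $\nabla^r\Psi(X)$ is at most $C\sum_jv_jh_j=Cd$. By Cauchy–Schwarz and Lemma 3.1, the event $\|M\|>2$ therefore contributes at most $Cd^{5/2}e^{-1/(7\tau)}\le C\tau^3$. Thus, for $r=0,1,2$,
$$E|\nabla^r\Psi(X)|^2\le|E\nabla^r\Psi(X)|^2+2E|\nabla^{r+1}\Psi(X)|^2+C\tau^3 .$$
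Combine these three inequalities with (3.8) and (3.9). ∎

**Proof of Theorem 2.1.** Lemmas 3.3 and 3.4 give
$$E|\rho(X)+\nabla U(X)|^2\le C\Lambda^2.\tag{3.10}$$
Bounds of this type are commonly converted into distances through strong log-concavity, see Kasprzak et al. (2022). Since $p$ need not be strongly log-concave, we use a cutoff.

Let $\beta(y)=\sum_{j\le n}v_jh_j(a_j\cdot y)^6$ and $\chi=(1-2\beta)_+$. By (3.7),
$$\nabla^2U(y)\succeq c\Big(I-\sum_{j\le n:\,|a_j\cdot y|>1}v_ja_ja_j^T\Big)\succeq c(1-\beta(y))I .$$
So $\nabla^2U\succeq cI/2$ on the support of $\chi$. Lemma 3.1 and (3.1) give
$$1-E\chi(X)^2\le4E\beta(X)\le Cd\tau^3,$$
$$E|\nabla\chi(X)|^2\le C\sum_{j\le n}v_jh_j^2E(a_j\cdot X)^{10}\le Cd\tau^6 .$$

Theorem 4.1 of Brascamp and Lieb (1976) states that, when $\nabla^2U$ is positive definite,
$$\operatorname{Var}_pf\le\int\nabla f^T(\nabla^2U)^{-1}\nabla f\;p .$$
Apply it to $f=\chi\sqrt{q/p}$. This is justified by truncation and mollification, since Lemma 3.3 shows that $\sqrt q$ has a square integrable weak gradient. We have
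$$\nabla f=\sqrt{q/p}\,\{\nabla\chi+\tfrac12\chi(\rho+\nabla U)\},$$
so (3.10) gives $\operatorname{Var}_pf\le C\Lambda^2$. Consequently
$$\Big(\int\sqrt{pq}\Big)^2\ge\Big(\int fp\Big)^2=E\chi(X)^2-\operatorname{Var}_pf\ge1-C\Lambda^2,$$
which proves (2.3). Finally, $\Omega\le\tau^2\sum v_iv_jK_{ij}^2\le d\tau^2$. This gives the last assertion, which is trivial when $\tau>1$. ∎

**Proof of Theorem 2.2.** Constants may now depend on $R$. We may assume $d\le cn$ for a small $c$, since otherwise the bound is trivial. Code the responses as $y_j=\pm1$, so that $V(\theta)=\sum\log(1+e^{-y_jx_j^T\theta})$.

Let $p_0=1/(2+2e^{2R})$ and $\kappa=p_0/8$. Let $\mathcal E$ be the event that, for all unit vectors $u$,
$$\sum_j(x_j^Tu)^2\le9n,\qquad\sum_j(-y_jx_j^Tu)_+\ge\kappa n.\tag{3.11}$$
The first inequality fails with probability at most $e^{-n/2}$, by the standard bound on the norm of a normal matrix.

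For fixed $u$, the event $\{|x_j^Tu|\ge1/2,\ |x_j^T\theta_0|\le2R\}$ has probability at least $1/2$. Hence $P(-y_jx_j^Tu\ge1/2)\ge p_0$. By Hoeffding's inequality, the second sum is at least $p_0n/4$, except with probability $e^{-np_0^2/2}$. Under the first inequality this sum is $3n$-Lipschitz in $u$. A net of mesh $p_0/24$ with at most $(72/p_0)^d$ points now shows that $P(\mathcal E^c)\le Ce^{-c'n}$.

On $\mathcal E$ we have $V(\theta)\ge\kappa n|\theta|$, so A2 holds. By (2.1) and normal integration by parts, $E[\vartheta\cdot\nabla V(\vartheta)]=d$. Convexity then gives
$$\kappa nE|\vartheta|\le EV(\vartheta)\le V(0)+d\le2n .$$
Thus $|\vartheta|\le4/\kappa$ with probability at least $1/2$.

For $|\theta|\le4/\kappa$, let $J=\{j:|x_j^T\theta|>72/\kappa^2\}$. The first inequality in (3.11) gives $\#J\le\kappa^2n/36$, and then $\sum_J|x_j^Tu|\le\kappa n/2$. The second gives $\sum_{J^c}|x_j^Tu|\ge\kappa n/2$, so $\sum_{J^c}(x_j^Tu)^2\ge\kappa^2n/4$. Hence $\nabla^2V(\theta)\succeq c''nI$, and (2.1) yields $\|\Sigma\|\le C/n$.

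Since $v_j\le1$, on $\mathcal E$ we have
$$\Omega\le\Big|\sum_j(\Sigma^{1/2}x_j)^{\otimes4}\Big|^2\le\frac C{n^4}\sum_{i,j}(x_i^Tx_j)^4,\qquad\tau\le\frac Cn\max_j|x_j|^2 .$$
Also $E\sum_{i,j}(x_i^Tx_j)^4\le C(nd^4+n^2d^2)$ and $E\max_j|x_j|^6\le C(d+\log n)^3$. Substitution in (2.3) completes the proof. ∎

**Proof of Theorem 2.3.** The posterior is a product of $d/2$ copies of
$$\pi_m(\theta_1,\theta_2)\propto\exp\Big\{-m\sum_{k=1}^3(e^{\theta_k}-\theta_k)\Big\},\qquad\theta_3=\theta_1+\theta_2 .$$
The solution of (2.1) factorizes accordingly. We work in one pair, with covariates $x_1=e_1$, $x_2=e_2$, $x_3=e_1+e_2$.

The first equation in (2.1) gives $v_1=v_2=w$ and $v_3=2-w$ for some $w\in(0,2)$. The normal moment generating function gives $v_3=v_1v_2e^{\Sigma_{12}}$. Therefore
$$\Sigma^{-1}=m\begin{pmatrix}2&2-w\\2-w&2\end{pmatrix},\qquad\log\frac{w^2}{2-w}=\frac{2-w}{mw(4-w)}.$$
It follows that $0<w-1\le1/(3m)$. Thus $m\Sigma=J^{-1}+O(1/m)$, where $J=\begin{pmatrix}2&1\\1&2\end{pmatrix}$. In particular $\tau\le C/m$, and Theorem 2.1 proves (a).

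For the lower bounds, put $\varphi(\omega)=E_{\pi_m}\exp(\mathrm i\,m^{-1/2}\omega^T\Sigma^{-1}\theta)$ and $\omega_3=\omega_1+\omega_2$. Let $P_r(y)=\sum_k(x_k^Ty)^r/r!$ and $Z\sim N(0,J^{-1})$. We use the two-dimensional Laplace expansion of the density of $\sqrt m\,\theta$. Its remainder is $O(m^{-3/2})$ in $L^1$, by Taylor's formula near zero and convexity in the tails. For bounded imaginary $z$, it gives
$$\begin{aligned}\log E e^{\sqrt m\,z^TJ\theta}={}&\tfrac12z^TJz-m^{-1/2}EP_3(z+Z)\\&+m^{-1}\{\tfrac12\operatorname{Var}P_3(z+Z)-EP_4(z+Z)\}+\text{const}+O(m^{-3/2}),\end{aligned}$$
where the moments are read as polynomials in $z$. Up to terms of degree at most two, these moments are $P_3(z)$, $\nabla P_3(z)^TJ^{-1}\nabla P_3(z)$ and $P_4(z)$, respectively.

Substitute $z=\mathrm iJ^{-1}(m\Sigma)^{-1}\omega=\mathrm i(I+O(1/m))\omega$. We have $x_k^TJ^{-1}x_k=2/3$, $x_1^TJ^{-1}x_2=-1/3$ and $x_1^TJ^{-1}x_3=x_2^TJ^{-1}x_3=1/3$. For bounded $\omega$, this yields
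$$\begin{aligned}\log\varphi(\omega)={}&\Pi_m(\omega)+\frac{\mathrm i}{6\sqrt m}\sum_k\omega_k^3+\frac1{24m}\sum_k\omega_k^4\\&+\frac{(\omega_1^2+\omega_2^2)\omega_3^2-\omega_1^2\omega_2^2}{12m}+O(m^{-3/2}),\end{aligned}\tag{3.12}$$
where $\Pi_m$ is a polynomial of degree at most two with bounded coefficients.

We test (3.12) on a hexagon, as in the closure condition of web geometry (Blaschke and Bol, 1938). Let
$$A=\{(0,0),(1,1),(2,-1)\},\qquad A'=\{(1,-1),(2,0),(0,1)\},$$
and put $\Delta f=\sum_Af-\sum_{A'}f$. Each of $\omega_1,\omega_2,\omega_3$ takes the same three values on $A$ as on $A'$. So $\Delta$ annihilates every function of a single $\omega_k$, and hence every polynomial of degree at most two. Direct evaluation in (3.12) gives
$$\Delta\log\varphi=-\frac2{3m}+O(m^{-3/2}).$$
Since $|\varphi|$ is bounded below at these points, $|\prod_A\varphi-\prod_{A'}\varphi|\ge c/m$ for large $m$.

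For a pair $q_1$ of coordinates of the statistic in (b), the corresponding characteristic function has the form $\tilde\varphi=f_1(\omega_1)f_2(\omega_2)f_3(\omega_3)$. Therefore $\prod_A\tilde\varphi=\prod_{A'}\tilde\varphi$. Both characteristic functions are bounded by one and differ by at most $2\,\mathrm{TV}(\pi_m,q_1)$. It follows that $12\,\mathrm{TV}(\pi_m,q_1)\ge c/m$, and so $\mathsf H^2(\pi_m,q_1)\ge c'/m^2$. The pairs are independent, whence
$$1-\mathsf H^2(\pi,q)\le(1-c'/m^2)^{d/2}.$$
Since $m=2n/(3d)$, this proves (b).

For (c), every normal characteristic function satisfies
$$\tilde\varphi(3,0)\,\tilde\varphi(1,0)^3=\tilde\varphi(2,0)^3\,\tilde\varphi(0,0).$$
By (3.12), the corresponding third difference of $\log\varphi$ is $2\mathrm i/\sqrt m+O(1/m)$. As before, every bivariate normal law has squared Hellinger distance at least $c/m$ from $\pi_m$. Under a nondegenerate normal law on $\mathbb R^d$, each pair is conditionally normal given the preceding pairs. Integrating out the pairs one at a time gives $\int\sqrt{\pi q}\le(1-c/m)^{d/2}$. Degenerate normal laws are singular to $\pi$, so (c) follows. ∎
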